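# Operator Norm Estimation in Gaussian Graphical Models: Spectral Radius and Arboricity

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a well-conditioned Gaussian precision matrix, and its inverse, from $n$ observations in dimension $p$. Zhou, Rütimann, Xu and Bühlmann bound the operator norm error by $\sqrt{\log p/n}$ times the square root of an effective number of edges. We replace this factor by the spectral radius of the corresponding weighted graph. The estimator runs in polynomial time, needs weaker sparsity assumptions, and keeps their other guarantees.

For graphs of maximum degree $d$ and arboricity $a$, with $p\ge d^4$, the minimax rate is $\min\{1,\sqrt{ad\log p/n}\}$. Thus forests and planar graphs can be estimated as soon as $n\gg d\log p$. We also show that arboricity must enter the sample size: with many weak edges, the spectral radius alone does not control the error of any estimator.

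## 1 Introduction

The operator norm error of a precision matrix estimate controls the error in every variance and eigenvalue computed from it. The usual bounds pass through a larger norm. Write $\lambda=\sqrt{2\log p/n}$.

One route uses the Frobenius norm. It gives the rate $\sqrt{S_{0,n}\log\max(n,p)/n}$ for the Gelato estimator of Zhou et al. [2011, Theorem 1], where $S_{0,n}$ counts edges and discounts the weak ones. The other route uses the matrix $\ell_1$ norm. It gives $d\lambda$, where $d$ is the maximum degree [Yuan, 2010, Sun and Zhang, 2013, Ren et al., 2015, Cai et al., 2016]. Neither bound is informative for a large network with hubs of degree above $\sqrt n$.

When the covariance matrix itself is sparse, the error of thresholding is governed by the spectral radius of an adjacency matrix [El Karoui, 2008]. That argument needs every entry to be estimated with accuracy $\lambda$. For a precision matrix this is impossible once $d\lambda\gg1$ [Ren et al., 2015]. We show that the spectral radius bound extends past this barrier, and we find where it stops. Our contributions are as follows.

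(i) We prove the bound $\|\hat\Theta_n-\Theta_0\|_2\le C\rho\lambda$. Here $\rho$ is the spectral radius of a weighted adjacency matrix whose squared Frobenius norm is at most $S_{0,n}$. No degree bound is assumed, and $S_{0,n}$ may far exceed $n$.

(ii) The same estimator retains the Frobenius and Kullback–Leibler rates of Gelato. Its number of false edges is at most $C\rho^2\lambda^2S_{0,n}$, in place of $2S_{0,n}$.

(iii) We determine the minimax operator norm rate for graphs of given degree and arboricity.

(iv) We show that, over the class with spectral radius $r$ and arboricity $a$, the rate $r\lambda$ becomes attainable at sample size of order $ar^2\log p$, and not earlier.

**Notation.** For a matrix $B$, $B_i$ is its $i$th column. We write $\|B\|_2$, $\|B\|_F$ and $\|B\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\|B\|_{\rm col}=\max_i\|B_i\|_2$. The entrywise product is $\circ$. Absolute values, maxima and inequalities of matrices are also entrywise. Edges are unordered pairs.

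The *arboricity* of a graph here means the least $k$ for which its edges can be oriented with all out-degrees at most $k$. This is often called pseudoarboricity. It is at most $1$ for forests, $3$ for planar graphs, and $k$ for preferential attachment graphs with $k$ edges per new node.

## 2 The model and the method

Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. $\mathcal N_p(0,\Sigma_0)$ with $p\ge2$. Put $\Theta_0=\Sigma_0^{-1}=(\theta_{ij})$ and $E_0=\{\{i,j\}:i\ne j,\ \theta_{ij}\neq0\}$. As in Zhou et al. [2011], we assume
$$\Sigma_{0,ii}=1\ \text{ for all } i,\qquad \text{the eigenvalues of }\Sigma_0\text{ lie in }[1/M,M].\tag{1}$$
In particular $1\le\theta_{ii}\le M$.

Define the weighted adjacency matrix $A$ by $A_{ii}=0$ and
$$A_{ij}=\min\Big\{1,\ \frac{|\theta_{ij}|}{\lambda\sqrt{\max(\theta_{ii},\theta_{jj})}}\Big\},\qquad i\neq j.$$
We use three of its norms:
$$S=\|A\|_F^2,\qquad s=\|A\|_{\rm col}^2,\qquad \rho=\|A\|_2 .$$
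The essential sparsity of Zhou et al. [2011] is $S_{0,n}=\sum_i\lceil\sum_{j\ne i}\min\{1,\theta_{ij}^2/(\lambda^2\theta_{ii})\}\rceil$. Hence
$$s\le\rho^2\le S\le S_{0,n}.$$
The *strong edges* form the set $E_*=\{\{i,j\}:A_{ij}=1\}\subseteq E_0$. Let $a_*$ be its arboricity.

### 2.1 The estimation procedure

The inputs are a threshold $\tau$ and an integer $a\ge1$. Split the data into two parts of size $\lfloor n/3\rfloor$, with sample covariances $\hat S'$ and $\hat S''$, and a reserve containing the rest.

**Nodewise regressions for a pilot.** For each $i$ compute
$$\hat b^i\in\arg\min_b\ \tfrac12b^T\hat S'b-b_i+\tau\|b-e_i\|_1 .\tag{2}$$
If some minimum is not attained, return $I$. Otherwise let $P_0$ minimize $\max_i\|P_i-\hat b^i\|_2$ over symmetric matrices $P$ in which each $P_{ij}$ lies between $\hat b^i_j$ and $\hat b^j_i$.

**Thresholding with an arboricity constraint.** Let $\mathcal W(k)$ be the set of symmetric $W\in[0,1]^{p\times p}$ with unit diagonal for which there are $m_{ij}\in[0,1]$ satisfying
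$$W_{ij}\le m_{ij}+m_{ji}\quad(i\neq j),\qquad \sum_jm_{ij}\le k\quad\text{for all }i.$$
Given a symmetric matrix $Y$, obtain $Z$ from $Y-I$ by setting to zero all entries of modulus at most $\tau$. Put
$$f_i(W)=\sum_j(1-W_{ij})Z_{ij}^2.$$
Let $W'$ minimize $\max_if_i$ over $\mathcal W(a)$, and let $W''$ minimize $\sum_if_i$ over $\mathcal W(a)$. Both are linear programs. Define
$$\Psi(Y)=I+\max(W',W'')\circ Z .$$
For $a=p$ this is ordinary hard thresholding.

**Refitting by Newton steps.** Let $P_1=\Psi(P_0)$. For $k=1,\dots,\lceil\log_2p\rceil$, take
$$n_k=\big\lceil n\|P_k-P_1\|_{\rm col}^2+\log p\big\rceil$$
unused observations from the reserve, and stop if too few remain. With $\hat S_k$ their sample covariance, set
$$Y_k=2P_k-P_1\hat S''P_1-\big(P_k\hat S_kP_k-P_1\hat S_kP_1\big),\qquad P_{k+1}=\Psi(Y_k).\tag{3}$$
The estimator $\hat\Theta_n$ is the last iterate. We write $\hat E_n$ for its edge set and $\hat\Sigma_n$ for its inverse.

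In total we solve $p$ Lasso problems, one second-order cone program and $O(\log p)$ linear programs.

## 3 Theoretical results

Let $\mathcal R(\Theta)=\operatorname{tr}(\Theta\Sigma_0)-\log\det\Theta$. Then $\mathcal R(\Theta)-\mathcal R(\Theta_0)$ is twice the Kullback–Leibler divergence.

**Theorem 1.** *There are constants $\gamma,c_0,C>0$, depending only on $M$, with the following property. Assume (1). Take $\tau=\gamma\lambda$ and $a\ge\max(a_*,1)$, put $\kappa=\min\{S,\,as\}$, and suppose*
$$(1+\rho^2+\kappa)\,\lambda^2\le c_0.\tag{4}$$
*Then, with probability at least $1-p^{-2}$, $\hat\Theta_n$ is positive definite and*
$$\begin{aligned}
\|\hat\Theta_n-\Theta_0\|_2+\|\hat\Sigma_n-\Sigma_0\|_2&\le C\rho\lambda,\\
\|\hat\Theta_n-\Theta_0\|_F+\|\hat\Sigma_n-\Sigma_0\|_F&\le C\sqrt S\,\lambda,\\
\mathcal R(\hat\Theta_n)-\mathcal R(\Theta_0)&\le CS\lambda^2,\\
|\hat E_n|\le S,\qquad |\hat E_n\setminus E_0|\le|\hat E_n\setminus E_*|&\le C\rho^2\lambda^2S .
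\end{aligned}$$

Zhou et al. [2011] assume (1), a degree bound, and $S_{0,n}\log\max(n,p)=o(n)$. Apart from the trivial case $\Sigma_0=I$, their last assumption implies (4) with $a=p$. So Theorem 1 applies whenever their theorem does, with no knowledge of $a_*$. It then lowers $\sqrt{S_{0,n}}$ to $\rho$ in the operator norm bounds, and the number of false edges to $o(S_{0,n})$. For smaller $a$, condition (4) does not restrict the total number of edges.

Next we specialize to exactly sparse graphs. Let $\mathcal G(d,a)$ consist of the $\Sigma_0$ satisfying (1) for which $E_0$ has maximum degree at most $d$ and arboricity at most $a$.

**Theorem 2.** *Let $M\ge4$, let $1\le a\le d$ be integers, and put $\psi=\min\{1,\sqrt{ad}\,\lambda\}$.*

*(a) A polynomial-time estimator satisfies $\|\hat\Theta-\Theta_0\|_2\le C\psi$ with probability at least $1-p^{-2}$, for every $\Sigma_0\in\mathcal G(d,a)$. Here $C$ depends only on $M$.*

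*(b) There are absolute constants $c,p_0>0$ such that, for $p\ge\max(p_0,d^4)$,*
$$\inf_{\hat\Theta}\ \sup_{\mathcal G(d,a)}\ \mathbb P\big(\|\hat\Theta-\Theta_0\|_2\ge c\psi\big)\ge\tfrac13 .$$

One might expect the term $\kappa$ in (4) to be an artifact of the proof. The next theorem shows that it cannot be removed. Let $\mathcal H(r,a)$ consist of the $\Sigma_0$ satisfying (1) with $\rho\le r$ and $a_*\le a$.

**Theorem 3.** *Let $M\ge4$ and $\alpha>0$. There are $c_\alpha,n_\alpha>0$ such that, if $n\ge n_\alpha$, $p\ge n^{10}$ and $n^\alpha\le a\le r\le1/\lambda$, then*
$$\inf_{\hat\Theta}\ \sup_{\mathcal H(r,a)}\ \mathbb P\Big(\|\hat\Theta-\Theta_0\|_2\ge c_\alpha\min\{1,\sqrt a\,r^2\lambda^2\}\Big)\ge\tfrac13 .$$

On $\mathcal H(r,a)$ we have $\kappa\le ar^2$. Thus Theorem 1 attains the rate $r\lambda$ when $ar^2\lambda^2$ is below a constant. This rate is optimal in the range of Theorem 3, by Theorem 2(b) applied to the subclass $\mathcal G(\lfloor r^2/4\rfloor,1)$.

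If instead $ar^2\lambda^2\to\infty$ while $r\lambda\to0$, Theorem 3 shows that no estimator attains $r\lambda$. The threshold is therefore $n\asymp ar^2\log p$, with no logarithmic gap. For example, when $a\asymp r\asymp n^{0.45}$ and $p=n^{10}$, we have $\rho\lambda\to0$ uniformly over the class, yet no estimator is uniformly consistent.

**Remark 4.** The value of $a$ can be chosen from the data. If (4) holds for $a=\max(a_*,1)$ with a smaller $c_0$, a hold-out rule achieves operator norm error $C(1+\rho)\lambda$ with probability at least $1-2p^{-2}$. The proof is in Section D.2.

### 3.1 Discussion and connections to previous work

The closest result that we know is the optimal entrywise bound $C\max\{\lambda,d\lambda^2\}$ of Ren et al. [2015, Theorem 3]. Thresholding their estimator at that level gives the third row of the following comparison on $\mathcal G(d,a)$. We take $p\ge n$ for simplicity.

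| Method | Operator norm bound | Tends to zero when |
|---|---|---|
| Gelato [Zhou et al., 2011] | $\sqrt{S_{0,n}}\,\lambda$ | $n\gg S_{0,n}\log p$ |
| Matrix $\ell_1$ bounds [Ren et al., 2015, Cai et al., 2016] | $d\lambda$ | $n\gg d^2\log p$ |
| Entrywise estimation, then thresholding | $\sqrt{ad}\,\lambda\max\{1,d\lambda\}$ | $n\gg a^{1/2}d^{3/2}\log p$ |
| Theorem 2 | $\sqrt{ad}\,\lambda$ | $n\gg ad\log p$ |

Consider a forest with $d=n^{3/4}$, more than $n$ strong edges, and $p$ polynomial in $n$. The first three bounds diverge, while ours is of order $n^{-1/8}\sqrt{\log n}$. The case $a=d$ of Theorem 2 recovers the known minimax rate $d\lambda$.

Several ingredients come from earlier work.

- Program (2) is that of Liu and Luo [2015], with the penalty centered at $e_i$. Symmetrization by projection follows Yuan [2010].
- The map $P\mapsto2P-P\hat SP$ is the Newton–Schulz step, used for debiasing by Janková and van de Geer [2015]. The control variate in (3) is in the style of Johnson and Zhang [2013].
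- Javanmard and Montanari [2013] count the badly biased coordinates of a debiased Lasso through an $\ell_2$ bound. We count false edges in the same way.
- Lemma 6 is the standard orientation argument; see Hayes [2006] and Davidson and Donsig [2007].
- Our lower bounds mix over one row at a time, as in Cai and Zhou [2012]. They also let undetectable edges perturb a Schur complement, as in Ren et al. [2015]. The expander in Appendix F is the classical one associated with dual BCH codes.

To our knowledge, the contraction argument below and the construction for Theorem 3 are new.

### 3.2 An outline for Theorem 1

**Regression.** The pilot has column errors of order $\sqrt s\lambda$ and Frobenius error of order $\sqrt S\lambda$. Its operator norm error may be large.

**Thresholding.** Suppose $Y-\Theta_0$ is entrywise noise of size $\lambda$ plus a remainder $R$. Then the operator norm error of $\Psi(Y)$ is at most a constant times $\rho\lambda+\min\{\|R\|_F,\sqrt a\|R\|_{\rm col}\}$.

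**Refitting.** A Newton step turns an error $\Delta$ into the remainder $-\Delta\Sigma_0\Delta$. Its column and Frobenius norms are those of $\Delta$ multiplied by at most $M\|\Delta\|_2$. Hence
$$\|\Delta_{k+1}\|_2\le C\rho\lambda+C\sqrt\kappa\lambda\,\|\Delta_k\|_2 ,$$
which is a contraction under (4). The control variate lets each round use only $O((1+s)\log p)$ observations, so repeated sample splitting costs no logarithmic factor.

## 4 Conclusions

Under (4), the spectral radius of the weighted graph bounds the operator norm error, even when individual entries cannot be estimated with accuracy $\lambda$. Both this rate and the role of arboricity are optimal in the sense of Theorems 2 and 3.

Our guarantees concern the estimator of Section 2.1, and we make no claim about Gelato itself. The threshold $\tau$ depends on $M$. The construction behind Theorem 3 uses many weak edges, and the exact minimax rate on $\mathcal H(r,a)$ below the sample size $ar^2\log p$ remains open.

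## Appendix A. Theoretical analysis and proofs

In Appendices A–D, $C$ denotes constants depending only on $M$. The constant $c_0$ is chosen last, as small as the proofs require.

### A.1 Concentration bounds

Let $\hat S$ be the sample covariance of $m\ge\log p$ observations. Bernstein's inequality for products of Gaussian variables gives an absolute constant $C_0\ge1$ such that, for fixed $u,v$,
$$|u^T(\hat S-\Sigma_0)v|\le C_0M\|u\|_2\|v\|_2\sqrt{\log p/m}\tag{5}$$
with probability at least $1-p^{-10}$. We take $\gamma=40C_0M^3$.

Write $\|x\|_n^2=x^T\hat S'x$ and $m=\lfloor n/3\rfloor\ge n/4$. Theorem 1 of Raskutti et al. [2010] gives absolute constants $c,c'>0$ such that, with probability at least $1-c'e^{-cm}$, every $x$ satisfies $\|x\|_n\ge\frac14\|\Sigma_0^{1/2}x\|_2-9\sqrt{\log p/m}\,\|x\|_1$. In that case
$$\|x\|_n\ge\frac{\|x\|_2}{4\sqrt M}-13\lambda\|x\|_1\qquad\text{for all }x.\tag{6}$$

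### A.2 The diagonal and the good event

Let $\bar A$ agree with $A$ off the diagonal, and put $\bar A_{ii}=\min\{1,\|A_i\|_2\}$. Then $\|\bar A_i\|_2^2\le2\|A_i\|_2^2$ and $\|\bar A\|_2\le2\rho$. Moreover,
$$\bar A_{ij}<1\quad\Longrightarrow\quad|(\Theta_0-I)_{ij}|\le M^{3/2}\lambda\bar A_{ij}\le\tau\bar A_{ij}/4.\tag{7}$$
For $i\ne j$ this follows from the definition of $A$. For $i=j$, the identity $(\Sigma_0\Theta_0)_{ii}=1$ gives $\theta_{ii}-1=-\sum_{l\ne i}\Sigma_{0,il}\theta_{li}$. If $\|A_i\|_2<1$, then $|\theta_{li}|\le\sqrt M\lambda A_{li}$ for all $l\neq i$, and Cauchy–Schwarz gives (7).

Let $r^i$ be the deterministic vector with entries $(\Theta_0-I)_{ij}1\{\bar A_{ij}<1\}$. Let $\mathcal E$ be the event that (6) holds and that (5) holds in each of these cases:

- for $\hat S'$, with $(u,v)=(e_j,\Theta_0e_i)$ or $(r^i,r^i)$;
- for $\hat S''$, with $u,v$ columns of $P_1$;
- for each $\hat S_k$ that is drawn, with $u$ a column of $P_k-P_1$ and $v$ a column of $P_k$ or $P_1$.

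In every case the vectors and the sample size are determined by earlier data, so (5) applies conditionally. There are at most $5p^3$ cases. Since $\lambda^2\le c_0$, we obtain $\mathbb P(\mathcal E)\ge1-p^{-2}$. We work on $\mathcal E$ through Section D.1.

## Appendix B. Bounds for nodewise regressions

**Lemma 5.** *We have $\|P_0-\Theta_0\|_{\rm col}\le C\tau\sqrt s$ and $\|P_0-\Theta_0\|_F\le C\tau\sqrt S$.*

*Proof.* Fix $i$, and write $\theta=\Theta_0e_i$, $r=r^i$, $\sigma=\|\bar A_i\|_2$ and $J=\{j:\bar A_{ij}=1\}$. Then $|J|\le\sigma^2$, and $\theta-r-e_i$ is supported on $J$. By (5) and (7),
$$\|\hat S'\theta-e_i\|_\infty\le\tau/2,\qquad \|r\|_2\le\tau\sigma/4,\qquad\|r\|_n^2\le2M\|r\|_2^2\le M\tau^2\sigma^2 .$$

Up to an additive constant, the objective in (2) is
$$\tfrac12\|b-\theta\|_n^2+\langle b,\hat S'\theta-e_i\rangle+\tau\|b-e_i\|_1.$$
It is coercive, so a minimizer exists. Put $h=\hat b^i-(\theta-r)$. Comparing the values at $\hat b^i$ and $\theta-r$ gives
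$$\tfrac12\|h-r\|_n^2+\tfrac\tau2\|h\|_1\le\tfrac12\|r\|_n^2+2\tau\|h_J\|_1 .$$
Consequently
$$\tfrac14\|h\|_n^2+\tfrac\tau2\|h\|_1\le M\tau^2\sigma^2+2\tau\sigma\|h\|_2 .$$

Suppose $\|h\|_2>M\tau\sigma$. Then the right side is at most $3\tau\sigma\|h\|_2$, so $\|h\|_1\le6\sigma\|h\|_2$. Since $\sigma^2\lambda^2\le2c_0$, (6) gives $\|h\|_n\ge\|h\|_2/(8\sqrt M)$, and therefore $\|h\|_2\le768M\tau\sigma$. In either case,
$$\|\hat b^i-\Theta_0e_i\|_2\le C\tau\|A_i\|_2.$$

Now clip each $\theta_{ij}$ to the interval between $\hat b^i_j$ and $\hat b^j_i$. The resulting matrix is feasible for the program defining $P_0$, and no entry has moved farther from $\hat b^i_j$. Hence $\|P_0-\Theta_0\|_{\rm col}\le2\max_i\|\hat b^i-\Theta_0e_i\|_2$.

Finally, $|(P_0-\Theta_0)_{ij}|\le\max\{|\hat b^i_j-\theta_{ij}|,|\hat b^j_i-\theta_{ij}|\}$. Squaring and summing gives the Frobenius bound. ∎

## Appendix C. Bounds on thresholding

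**Lemma 6.** *If $k\ge1$, $W\in\mathcal W(k)$ and $B\ge0$ is symmetric, then $\|W\circ B\|_2\le3\sqrt k\,\|B\|_{\rm col}$.*

*Proof.* For a unit vector $u$,
$$\sum_{i,j}m_{ij}B_{ij}|u_i||u_j|\le\Big(\sum_{i,j}m_{ij}u_i^2\Big)^{1/2}\Big(\sum_{i,j}B_{ij}^2u_j^2\Big)^{1/2}\le\sqrt k\,\|B\|_{\rm col}.$$
So the off-diagonal part of $W\circ B$ has norm at most $2\sqrt k\|B\|_{\rm col}$. The diagonal part has norm at most $\|B\|_{\rm col}$. ∎

The off-diagonal bound also shows that $\rho\le2\sqrt{ad}$ on $\mathcal G(d,a)$.

**Lemma 7.** *Let $Y=\Theta_0+N+R$, where $N$ and $R$ are symmetric and $\|N\|_{\max}\le\tau/4$. Put $Q_{ij}=|R_{ij}|1\{|R_{ij}|>\tau/2\}$ and $\Delta=\Psi(Y)-\Theta_0$. Then*
$$\|\Delta\|_{\rm col}\le3\tau\sqrt s+5\|Q\|_{\rm col},\qquad \|\Delta\|_F\le3\tau\sqrt S+5\|Q\|_F,$$
$$\|\Delta\|_2\le4\tau\rho+18\min\{\|Q\|_F,\ \sqrt a\,\|Q\|_{\rm col}\}.$$
*Moreover, $\Psi(Y)$ has at most $2\|Q\|_F^2/\tau^2$ edges outside $E_*$.*

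*Proof.* Every entry satisfies
$$|Z_{ij}-(\Theta_0-I)_{ij}|\le\tau+\tau/4+|R_{ij}|\le2\tau+Q_{ij}.\tag{8}$$
If $\bar A_{ij}<1$, then (7) gives $|(Y-I)_{ij}|\le\tau/2+|R_{ij}|$. Such an entry survives thresholding only when $|R_{ij}|>\tau/2$. Thus
$$\bar A_{ij}<1\quad\Longrightarrow\quad|Z_{ij}|\le2Q_{ij}.\tag{9}$$
Since $Q$ has at most $4\|Q\|_F^2/\tau^2$ nonzero entries, the edge count follows.

Let $W^*$ be the indicator matrix of $E_*$ and the diagonal. Because $a\ge a_*$, we have $W^*\in\mathcal W(a)$. By (9), $f_i(W^*)\le4\|Q_i\|_2^2$.

Put $W=\max(W',W'')\in\mathcal W(2a)$ and $U_{ij}=(1-W_{ij})|Z_{ij}|$. Then $\|U_i\|_2^2\le\min\{f_i(W'),f_i(W'')\}$. The optimality of $W'$ and $W''$ gives, respectively,
$$\|U\|_{\rm col}\le2\|Q\|_{\rm col},\qquad\|U\|_F\le2\|Q\|_F .$$

Use (8) where $\bar A_{ij}=1$, and use (7) and (9) elsewhere. This yields
$$|\Delta|\le2\tau\bar A+W^*\circ(Q+U)+2\,W\circ Q .$$
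Each of our three norms of $\Delta$ is at most the same norm of the right side. The last two terms together have column norm at most $5\|Q\|_{\rm col}$ and Frobenius norm at most $5\|Q\|_F$. By Lemma 6, their operator norm is also at most $(9+6\sqrt2)\sqrt a\|Q\|_{\rm col}$. The bounds on $\bar A$ in Section A.2 finish the proof. ∎

## Appendix D. Bounds on refitting

### D.1 Proof of Theorem 1

Write $\Delta_k=P_k-\Theta_0$. We first show that, for some $C_1\ge8$ depending only on $M$, every iterate with $k\ge1$ satisfies
$$\|\Delta_k\|_{\rm col}\le C_1\tau\sqrt s,\qquad\|\Delta_k\|_F\le C_1\tau\sqrt S,\qquad\|\Delta_k\|_2\le C_1\tau(\rho+2^{-k}\sqrt\kappa).\tag{10}$$
For $k=1$, apply Lemma 7 with $N=0$ and $R=P_0-\Theta_0$, and use Lemma 5. This fixes $C_1$. We take $c_0$ so small that
$$C_1\tau(\rho+\sqrt\kappa)\le\frac1{36M}.\tag{11}$$

**The induction step.** Assume (10) up to index $k$. Since $2P_k-P_k\Sigma_0P_k=\Theta_0-\Delta_k\Sigma_0\Delta_k$, we can write $Y_k=\Theta_0+N_k+R_k$, where $R_k=-\Delta_k\Sigma_0\Delta_k$ and
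$$-N_k=P_1(\hat S''-\Sigma_0)P_1+(P_k-P_1)(\hat S_k-\Sigma_0)P_k+P_1(\hat S_k-\Sigma_0)(P_k-P_1).$$

By (10) and (11), $\|P_1\|_2$ and $\|P_k\|_2$ are at most $2M$. The choice of $n_k$ ensures that $\|P_k-P_1\|_{\rm col}\sqrt{\log p/n_k}\le\lambda$. Hence (5) gives
$$\|N_k\|_{\max}\le4\sqrt2\,C_0M^3\lambda+4C_0M^2\lambda\le\tau/4 .$$

For the remainder we have
$$\|R_k\|_{\rm col}\le M\|\Delta_k\|_2\|\Delta_k\|_{\rm col},\qquad\|R_k\|_F\le M\|\Delta_k\|_2\|\Delta_k\|_F.\tag{12}$$
As $M\|\Delta_k\|_2\le1/36$, Lemma 7 gives the first two bounds in (10) for $k+1$. It also gives
$$\|\Delta_{k+1}\|_2\le4\tau\rho+18MC_1\tau\sqrt\kappa\,\|\Delta_k\|_2\le4\tau\rho+\tfrac12\|\Delta_k\|_2 .$$
The third bound follows because $C_1\ge8$.

**The number of rounds.** Let $K$ be the number of completed rounds, so that $\hat\Theta_n=P_{K+1}$. By (10), $n_k\le C(1+s)\log p$. The reserve has at least $n/3$ observations, and (4) gives $n\ge2(1+\kappa)\log p/c_0$. Since $\kappa\ge s$, for small $c_0$ we obtain
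$$K\ge\min\Big\{\lceil\log_2p\rceil,\ \frac{2(1+\kappa)}{1+s}\Big\}\ge1 .$$

Suppose first that $s\ge1$. Then $\kappa/s$ is at most $p$ and at most $2(1+\kappa)/(1+s)$. Therefore $2^K\ge\kappa/s$, and $2^{-K}\sqrt\kappa\le\sqrt s\le\rho$. By (10), both $\|\Delta_K\|_2$ and $\|\Delta_{K+1}\|_2$ are at most $2C_1\tau\rho$. Lemma 7 and (12) now give
$$|\hat E_n\setminus E_*|\le2\|R_K\|_F^2/\tau^2\le C\rho^2\lambda^2S .$$

Suppose next that $s<1$. Then $\|R_K\|_{\max}\le M\|\Delta_K\|_{\rm col}^2\le MC_1^2\tau^2\le\tau/2$ for small $c_0$. So $Q=0$ in Lemma 7, which gives $\|\Delta_{K+1}\|_2\le4\tau\rho$ and $\hat E_n\subseteq E_*$.

**The remaining bounds.** We have $|E_*|\le S/2$, so $|\hat E_n|\le S$ for small $c_0$. By (10) and (11), the spectrum of $\hat\Theta_n$ lies in $[1/(2M),2M]$. The covariance bounds follow from $\hat\Sigma_n-\Sigma_0=-\hat\Sigma_n\Delta_{K+1}\Sigma_0$.

Finally, the eigenvalues $x_j$ of $\Sigma_0^{1/2}\Delta_{K+1}\Sigma_0^{1/2}$ lie in $[-\frac12,\frac12]$. Hence
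$$\mathcal R(\hat\Theta_n)-\mathcal R(\Theta_0)=\sum_j\big(x_j-\log(1+x_j)\big)\le\sum_jx_j^2\le M^2\|\Delta_{K+1}\|_F^2 .\qquad∎$$

### D.2 Proofs of Theorem 2(a) and Remark 4

On $\mathcal G(d,a)$ we have $\rho^2\le4ad$ and $\kappa\le ad$. If $6ad\lambda^2\le c_0$, apply Theorem 1. Otherwise $\hat\Theta=I$ has error at most $M\le C\psi$. This proves Theorem 2(a).

For Remark 4, run the procedure on half of the data with each $a=1,\dots,p$. Halving $n$ changes $\lambda$ by a bounded factor and does not increase any entry of $A$. Keep the outputs whose spectrum lies in $[1/(2M),2M]$, and call their inverses $\Sigma^{(a)}$. With probability at least $1-p^{-2}$, Section D.1 shows that one of them, $\Sigma^{(a_0)}$, has error at most $C\rho\lambda$.

For each pair of candidates, take a unit eigenvector of their difference whose eigenvalue has the largest modulus. Let $\mathcal U$ be the set of these vectors, and let $\hat S$ be the sample covariance of the other half. Choose $\hat a$ to minimize $\max_{u\in\mathcal U}|u^T(\Sigma^{(a)}-\hat S)u|$. By (5), outside a further event of probability $p^{-8}$,
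$$\|\Sigma^{(\hat a)}-\Sigma^{(a_0)}\|_2\le2\max_{u\in\mathcal U}|u^T(\Sigma^{(a_0)}-\hat S)u|\le C(1+\rho)\lambda .$$
The restriction on the spectrum transfers this bound to the inverses. ∎

## Appendix E. Proof of Theorem 2(b)

In this appendix $C$ is an absolute constant. For symmetric $E$, let $L_E$ be the likelihood ratio of $n$ observations from $\mathcal N(0,I+E)$ against $\mathcal N(0,I)$. When $\|E\|_2,\|E'\|_2\le\frac12$, Gaussian integration gives
$$\mathbb E_{\mathcal N(0,I)}\,L_EL_{E'}=\det(I-EE')^{-n/2}.\tag{13}$$

**The prior.** Let $\mu=c_1\min\{\lambda,(ad)^{-1/2}\}$, where $c_1$ is a small absolute constant. Let $g$ be the largest even integer not exceeding $\sqrt{p/d}$, so that $g\ge p^{3/8}/2$.

Take $a$ groups of $g$ *hubs*, and $m=dg/2$ *slots* of $g$ further vertices each. This uses at most $dg^2\le p$ vertices. The others remain isolated.

In each slot $l$, choose a vertex $j_l$ uniformly and independently. Join it to a set $J_l$ containing one hub from each group. Independently of the $j_l$, choose $(J_1,\dots,J_m)$ uniformly among the assignments that use every hub at most $d$ times.

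Let $H$ be the adjacency matrix of this graph, and let $\Sigma_0$ be the correlation matrix of $(I-\mu H)^{-1}$. The graph is bipartite, with degrees at most $a$ on one side and $d$ on the other. Hence $\|\mu H\|_2\le\mu\sqrt{ad}\le c_1$, and $\Sigma_0\in\mathcal G(d,a)$.

**The information about one slot.** Condition on all slots except $l$. Let $\mathbb P_*$ be the law of the data in the model where slot $l$ has no edges. Fix $j=j_l$, and put $b=\mu1_{J_l}$, so that $\|b\|_2^2=a\mu^2$.

Let $\Gamma$ be the covariance, before standardization, of the variables other than $j$ when slot $l$ has no edges. Its spectrum lies in $[\frac12,2]$. After the edges are inserted:

- variable $j$ has variance $v=(1-b^T\Gamma b)^{-1}$;
- its covariance with the other variables is $v\Gamma b$;
- the other variables have covariance $\Gamma+v\Gamma bb^T\Gamma$.

Let $G$ be diagonal with $G_{ii}=(1+v(\Gamma b)_i^2/\Gamma_{ii})^{-1/2}$. Then $\|G-I\|_F\le C\|b\|_2^2$.

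Multiply the standardized variables other than $j$ by $\Gamma^{-1/2}\operatorname{diag}(\Gamma)^{1/2}$. This map does not depend on $b$, and it turns $\mathbb P_*$ into a standard Gaussian law. It turns $\Sigma_0$ into $I+E_b$, where $(E_b)_{jj}=0$ and the rest of column $j$ is
$$\sqrt v\,\Gamma^{-1/2}G\Gamma b=\Gamma^{1/2}b+O(\|b\|_2^3)$$
in Euclidean norm. The remaining block of $E_b$ is $\Gamma^{-1/2}G(\Gamma+v\Gamma bb^T\Gamma)G\Gamma^{-1/2}-I$, whose Frobenius norm is at most $C\|b\|_2^2$. So for two choices $b,b'$,
$$\operatorname{tr}(E_bE_{b'})\le2b^T\Gamma b'+Ca^2\mu^4,\qquad\|E_bE_{b'}\|_F\le Ca\mu^2 .$$
We have $-\log\det(I-B)\le\operatorname{tr}B+\|B\|_F^2$ whenever $\|B\|_F\le\frac12$. Thus (13) is at most $\exp(n\,b^T\Gamma b'+Cna^2\mu^4)$.

The hub block of $\Gamma$ is $(I-\mu^2B^TB)^{-1}$, where $B$ is the incidence matrix between the other slots and the hubs. It is nonnegative, with row sums at most $(1-ad\mu^2)^{-1}\le2$. Hence the hub entries $h_i$ of $\Gamma1_{J_l}$ satisfy $0\le h_i\le2$ and $\sum_ih_i\le2a$.

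Given the other slots, at least $g/2$ hubs in each group have been used fewer than $d$ times. An independent copy $J_l'$ picks one of these uniformly in each group, independently across groups. By convexity, $e^{n\mu^2h_i}-1\le\frac{h_i}2e^{2n\mu^2}$. Therefore
$$\mathbb E_{b'}\exp(n\,b^T\Gamma b')\le\exp\big(2ae^{2n\mu^2}/g\big)\le\exp\big(4p^{1/4+4c_1^2-3/8}\big)\le e$$
for small $c_1$ and large $p_0$.

Also $na^2\mu^4\le2c_1^4\log p$. Let $\bar{\mathbb P}_j$ be the law of the data averaged over $J_l$. Since $\mathrm{KL}\le\log(1+\chi^2)$,
$$\mathrm{KL}(\bar{\mathbb P}_j\|\mathbb P_*)\le1+Cc_1^4\log p\le\tfrac14\log g .$$
By Fano's inequality, every estimate of $j_l$ is wrong with probability at least $\frac12$.

**Reduction to the operator norm.** We have $\Theta_0=D(I-\mu H)D$, where $D$ is diagonal with entries at least one. Let $u$ be the unit vector equal to $(ag)^{-1/2}$ on the hubs. Within slot $l$, the vector $-\Theta_0u$ is at least $\mu\sqrt{a/g}$ at $j_l$ and zero elsewhere.

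Estimate $j_l$ by the position of the largest entry of $-\hat\Theta u$ in the slot. Each mistake contributes at least $\mu^2a/(2g)$ to $\|(\hat\Theta-\Theta_0)u\|_2^2$. The expected number of mistakes is at least $m/2$, so with probability at least $\frac13$ there are at least $m/4$ of them. In that case
$$\|\hat\Theta-\Theta_0\|_2\ge\mu\sqrt{ad}/4=c_1\psi/4 .\qquad∎$$

## Appendix F. Proof of Theorem 3

We place an expander in the precision matrix and hide it. Weak edges cancel all of its spectrum except the leading eigenvalue, and the leading eigenvector is too spread out to be detected. Throughout, $n$ is large in terms of $\alpha$.

**An expander.** Let $q$ be the power of two in $(a/16,a/8]$. Let $\ell$ be the least integer with $m:=q^\ell\ge n^2$. Then $\ell$ is bounded in terms of $\alpha$. Also $q\le1/\lambda\le\sqrt n$, so $m\le n^{5/2}$.

Join $x,y\in\mathbb F_q^\ell$ when $x+y=(z,z^3,\dots,z^{2\ell-1})$ for some $z\ne0$. The adjacency matrix $H$ has degree $k=q-1$. It is diagonalized by the symmetric orthogonal matrix
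$$F=\big(m^{-1/2}(-1)^{\operatorname{Tr}\langle x,y\rangle}\big)_{x,y},$$
where $\operatorname{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$.

Weil's bound [Lidl and Niederreiter, 1997, Theorem 5.38] states that $|\sum_{z\in\mathbb F_q}(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)\sqrt q$ for every polynomial $f$ of odd degree. So the eigenvalues of $H$ at nonconstant characters have modulus at most $2\ell\sqrt q$. With $u_0=m^{-1/2}\mathbf 1$, this gives
$$H-ku_0u_0^T=2\ell\sqrt q\,F\Lambda F,\qquad\Lambda\text{ diagonal},\quad\|\Lambda\|_2\le1 .$$
Moreover $F=F_1\cdots F_\ell$, where $F_j$ transforms only the $j$th coordinate. The $F_j$ commute, are symmetric and orthogonal, and have $q$ nonzero entries per row.

**A sparse model with $F\Lambda F$ in its covariance.** Let
$$(K_1,\dots,K_{2\ell+1})=(F_1,\dots,F_\ell,\Lambda,F_1,\dots,F_\ell).$$
With independent $\xi_0,z_1,z_2,\dots\sim\mathcal N(0,I_m)$, define
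$$\xi_j=\tfrac12K_j\xi_{j-1}+(I-K_j^2/4)^{1/2}z_j .$$
Let $\Gamma$ be the covariance of $\xi=(\xi_0,\dots,\xi_{2\ell+1})$. Its diagonal blocks equal $I$, and block $(i,j)$ has norm at most $2^{-|i-j|}$. Hence $\|\Gamma\|_2\le3$. Its inverse has the quadratic form
$$\|\xi_0\|_2^2+\sum_j\big\|(I-K_j^2/4)^{-1/2}(\xi_j-\tfrac12K_j\xi_{j-1})\big\|_2^2\le\tfrac43\cdot\tfrac94\|\xi\|_2^2 .$$
Hence $\|\Gamma^{-1}\|_2\le3$. Each $K_j^2$ is diagonal, so the graph of $\Gamma^{-1}$ has degree at most $2q$.

Let $Tx=(x,0,\dots,0,x)$. Then
$$T^T\Gamma T=2I+2^{-2\ell}F\Lambda F=2I+\beta\big(H/k-u_0u_0^T\big),\qquad\beta=\frac{k}{2^{2\ell+1}\ell\sqrt q}.\tag{14}$$
Put
$$\epsilon^2=10^{-4}\min\{r^2\lambda^2,1/\beta\},\qquad\delta=\beta\epsilon^2.$$
Then $\epsilon\le r\lambda/100\le10^{-2}$ and $\delta\le10^{-4}$. Since $\beta/\sqrt a$ is bounded below in terms of $\alpha$, we have $\delta\ge4c_\alpha\min\{1,\sqrt a\,r^2\lambda^2\}$ for some $c_\alpha>0$.

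**The hypotheses.** The variables are $X\in\mathbb R^m$ and $N=(nm)^2$ blocks $\xi^1,\dots,\xi^N$, each of the dimension of $\Gamma$. There are at most $n^{10}\le p$ of them. Any remaining variables are independent standard Gaussians.

The null precision matrix is $\Theta_{\rm null}=\operatorname{diag}(I,\Gamma^{-1},\dots,\Gamma^{-1})$. Its inverse lies in $\mathcal H(r,a)$.

For a diagonal sign matrix $D$ and $w\in\{\pm1\}^N$, define the symmetric matrix $\Theta_{D,w}$ by changing the following blocks of $\Theta_{\rm null}$:
$$(X,X):\ \ (1+2\epsilon^2)I+\frac\delta kDHD,\qquad\qquad(\xi^t,X):\ \ -\frac{\epsilon w_t}{\sqrt N}\,TD .$$
The change has operator norm at most $2\epsilon^2+\delta+\sqrt2\epsilon<0.02$.

By (14), the Schur complement on $X$ is $I+\delta uu^T$, where $u=Du_0$. Writing $\delta'=\delta/(1+\delta)$, the model is therefore
$$X\sim\mathcal N(0,I-\delta'uu^T),\qquad \xi^t\mid X\sim\mathcal N\big(\epsilon w_tN^{-1/2}\,\Gamma TDX,\ \Gamma\big),\tag{15}$$
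with the $\xi^t$ conditionally independent.

Let $V$ be the diagonal matrix of variances in (15). It does not depend on $(D,w)$, because the law of $DX$ does not. Its entries equal $1-\delta'/m$ on $X$ and lie in $[1,1+18\epsilon^2/N]$ elsewhere. Our alternatives are the standardized precision matrices
$$\tilde\Theta_{D,w}=V^{1/2}\Theta_{D,w}V^{1/2}.$$
Their inverses satisfy (1) with $M=4$.

The edges within $X$ and within each $\xi^t$ form a graph of degree at most $2q$. The remaining edges form disjoint stars with $2N$ rays each, and their entries have modulus at most $2\epsilon/\sqrt N$. Since $A_{ij}\le\min\{1,|\theta_{ij}|/\lambda\}$,
$$\rho\le2q+2\sqrt2\,\epsilon/\lambda\le r .$$
Orienting the rays toward their centers gives $a_*\le2q+1\le a$. So every alternative lies in $\mathcal H(r,a)$.

Testing against $u$ on the $X$ block gives the separation
$$\|\tilde\Theta_{D,w}-\Theta_{\rm null}\|_2\ge(1-\delta'/m)(1+2\epsilon^2+\delta)-1\ge\delta/2 .\tag{16}$$

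**The hypotheses cannot be distinguished.** Let $\mathbb P_0$ be the law of the sample under the null. Let $\mathbb P_1$ be its law under (15), averaged over uniform $D$ and $w$. Let $\mathbb P_2$ give the $X$-sample the same law as $\mathbb P_1$ does, with all the $\xi^t$ independent of it and distributed as under the null.

First, for independent copies $u,u'$, the variable $\langle u,u'\rangle$ is an average of $m$ independent signs. By (13),
$$1+\chi^2(\mathbb P_2\|\mathbb P_0)=\mathbb E\big(1-\delta'^2\langle u,u'\rangle^2\big)^{-n/2}\le\mathbb E\,e^{n\delta^2\langle u,u'\rangle^2}\le(1-2n\delta^2/m)^{-1/2}=1+o(1).$$

Second, condition on $D$ and on the $X$-sample $x_1,\dots,x_n$. After whitening, the sample of each $\xi^t$ is an equal mixture of $\mathcal N(\nu,I)$ and $\mathcal N(-\nu,I)$, where
$$\|\nu\|_2^2\le6\epsilon^2N^{-1}\sum_i\|x_i\|_2^2.$$
These mixtures are independent over $t$. Each has divergence at most $\log\cosh\|\nu\|_2^2\le\|\nu\|_2^4/2$ from $\mathcal N(0,I)$. Also $\mathbb E(\sum_i\|x_i\|_2^2)^2\le3(nm)^2=3N$. By convexity and the chain rule,
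$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le N\cdot\tfrac12\cdot36\epsilon^4N^{-2}\cdot3N=54\epsilon^4<10^{-6}.$$

Third, let $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$ be the laws obtained by multiplying each observation by $V^{-1/2}$. This map preserves total variation. The null covariance has spectrum in $[\frac13,3]$, so
$$\mathrm{KL}(\tilde{\mathbb P}_0\|\mathbb P_0)\le Cn\|V-I\|_F^2\le Cn\big(1/m+\ell m/N\big)=o(1).$$

Pinsker's inequality and the triangle inequality now give $\mathrm{TV}(\tilde{\mathbb P}_1,\mathbb P_0)\le\frac13$.

By (16), no matrix lies at distance less than $\delta/4$ from both the null and an alternative. Every estimator therefore has error at least $\delta/4$, with probability at least $\frac12(1-\frac13)=\frac13$, under the null or under some alternative. ∎
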